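# A Short Proof of Ergodicity for Adaptive Generalized Elliptical Slice Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard step in validating an adaptive MCMC algorithm is usually a drift condition that holds for all tuning parameters at once. For the adaptive generalized elliptical slice sampler (AGESS) of Marco and Tokdar (2026), the existing proof follows the distance of the chain from a fixed center and requires long estimates involving incomplete beta and gamma functions. We follow the negative log target density instead. Its increase in one iteration is bounded by a random variable whose law depends on neither the state nor the tuning parameters, while its expected decrease tends to infinity in the tails. These two facts lead to a short, self-contained proof of ergodicity and remove the most technical hypothesis of the original theorem. The original proof also relies on two conditions missing from its statement, one on the updates and one on the state space. We state both, weaken the second, and show by counterexample that neither can be omitted.

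## 1 Introduction

Elliptical slice sampling (Murray et al., 2010) moves along a random ellipse through the current state, choosing the next point by the shrinkage procedure of Neal (2003). Nishihara et al. (2014) extended it beyond Gaussian priors. The AGESS algorithm of Marco and Tokdar (2026), cited below as MT, draws the ellipse from a Gaussian or Pearson type VII distribution whose center and scale are learned during the run. Their main theorem (MT, Theorem 2) says that the law of the chain converges to the target in total variation.

Theirs is the only proof we know. It builds on the analysis of the non-adaptive Gaussian sampler by Natarovskii et al. (2021), where the drift function is a norm. With a Pearson type VII distribution, however, one iteration can multiply the norm by a large factor, so outward and inward moves must be balanced numerically. MT do this by splitting a tail integral into four ranges, separately for each family, and by assuming an inequality between integrals of incomplete beta functions. Can a different drift function make this balance unnecessary? We show that the negative log density does. The slice threshold and the geometry of the ellipse limit how far it can rise, and the first proposal alone makes it fall by much more. The rest of the proof is a last-exit decomposition and a coupling. It uses no special functions and imports no theorem on the shrinkage procedure or on adaptive MCMC.

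Read literally, the theorem in MT is false, for two reasons. (1) **Diminishing adaptation.** MT infer this property from the rarity of the updates, but rare updates at deterministic times can still be large (Chimisov et al., 2018, Section 3.4). (2) **The state space.** The proof of their Proposition 4 counts every first proposal in a certain ellipsoid as accepted. For an unbounded state space, this requires the space to be all of $\mathbb R^P$, up to a null set. Our theorem covers every case reached by their argument, together with many constrained state spaces that it does not reach.

Section 2 defines the sampler, and Section 3 states the results. Section 4 treats the usual running-average updates and gives the two counterexamples. Section 5 discusses related work. The entire proof of the ergodicity theorem is Section S1 of the Supplementary Materials.

## 2 The Adaptive Generalized Elliptical Slice Sampler

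Let the target $\mu$ have density $f$ on an open set $\mathcal X\subseteq\mathbb R^P$, with $f=0$ elsewhere. We write $\lambda$ for Lebesgue measure, $B_r=\{y:|y|<r\}$, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|$. For a parameter $\gamma=(a,\Sigma)$, define
$$q_\gamma(x)=(x-a)^\top\Sigma^{-1}(x-a),\qquad L_\gamma(x)=\frac{f(x)}{g(q_\gamma(x))}.$$
Up to a factor free of $x$, $L_\gamma$ is the transformed likelihood $\mathcal L^*$ of MT. Given the state $x$, the auxiliary variable $Z$ has density $\tilde g(q_\gamma(x)+q_\gamma(z))/g(q_\gamma(x))$, up to a factor free of $x$ and $z$. Equivalently, $Z=a+s\Sigma^{1/2}T$, where $T$ has a fixed density $h$. The two families are as follows.

| Family | $g(t)$ | $\tilde g(t)$ | $s^2$ | $h(t)\propto$ |
|---|---|---|---|---|
| Gaussian | $e^{-t/2}$ | $e^{-t/2}$ | $1$ | $e^{-\lvert t\rvert^2/2}$ |
| Pearson type VII | $(1+t/m)^{-M}$ | $(1+t/m)^{-M-P/2}$ | $m+q_\gamma(x)$ | $(1+\lvert t\rvert^2)^{-M-P/2}$ |

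**Algorithm 1** (One iteration from $x$ under fixed $\gamma$).

1. Draw $Z$ and, independently, $U$ uniform on $(0,1)$. Set
$$p(\theta)=a+(x-a)\cos\theta+(Z-a)\sin\theta,\qquad S=\{\theta\in\mathbb T: L_\gamma(p(\theta))>UL_\gamma(x)\}.$$
2. Draw $\theta_1$ uniformly on $I_0=\mathbb T$. While $\theta_i\notin S$, draw $\theta_{i+1}$ uniformly on the arc $I_i$ of $\mathbb T\setminus\{\theta_1,\dots,\theta_i\}$ that contains $0$.
3. Return $X'=p(\theta_i)$ for the first $\theta_i\in S$.

Let $H_\gamma(x,\cdot)$ be the law of $X'$. Fix $\beta>0$, and put $N_j=\sum_{i\le j}\lfloor i^\beta\rfloor$ and $n_j=N_{j+1}-N_j$. The adaptive chain starts at any $X_1\in\mathcal X$ with any parameter $\Gamma_1=(a_0,\Sigma_0)$. At time $N_j$, an update rule selects $\Gamma_j$ as a measurable function of $X_1,\dots,X_{N_j}$. The next $n_j$ iterations, which we call *block $j$*, use $H_{\Gamma_j}$.

## 3 Ergodicity of AGESS

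We work under the assumptions of MT, with their numbering.

**Assumption 1 (Compact $\mathcal Y$).** All parameters lie in the set $\mathcal Y$ of pairs $(a,\Sigma)$ with $|a|\le R_\mu$ and $k_{\min}I\preceq\Sigma\preceq k_{\max}I$, where $k_{\min}>0$.

**Assumption 2 (Local Bounds).** Each $L_\gamma$ has finite, positive upper and lower bounds on each bounded subset of $\mathcal X$.

**Assumption 3 (Lower Semi-Continuity).** Each $L_\gamma$ is lower semi-continuous on $\mathcal X$.

**Assumption 4 (Elliptical Family).** The family is Gaussian, or Pearson type VII with $m>0$ and $M>P/2$.

**Assumption 5 (Elliptical Subcover).** If $\mathcal X$ is unbounded, there are $R>0$, $\alpha\in(0,1)$ and a positive definite $A$ with the following properties. Put $q(x)=(x-a_0)^\top A^{-1}(x-a_0)$ and $\ell_\gamma(t)=\max\{L_\gamma(x):x\in\mathcal X,\ q(x)=t\}$. Then for all $\gamma\in\mathcal Y$:

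- (a) $L_\gamma(y)>L_\gamma(x)$ whenever $x,y\in\mathcal X$, $q(x)\ge R$ and $q(y)<\alpha q(x)$;
- (b) $\ell_\gamma(R_2)\le \ell_\gamma(R_1)/(1+R_2-R_1)$ whenever $R_2\ge R_1\ge R$.

By Assumption 1, the bounds in Assumption 2 also hold for $f$ and can be taken uniform in $\gamma$. Our Assumption 5 is weaker than that of MT, who further require $\alpha>3/4$ in the Gaussian case and an incomplete beta inequality for $\alpha$ in the Pearson case. We also omit their requirement that $M>1$ when $P=1$.

The two conditions discussed in the introduction are the following.

**Condition C1 (Volume Growth).** If the family is Pearson type VII and $\mathcal X$ is unbounded, then $r^{2-P}\lambda(\mathcal X\cap B_r)\to\infty$ as $r\to\infty$.

**Condition C2 (Diminishing Adaptation).** $d_j:=\sup_x\|H_{\Gamma_j}(x,\cdot)-H_{\Gamma_{j-1}}(x,\cdot)\|\to0$ in probability.

Condition C1 imposes nothing on Gaussian samplers or bounded state spaces. It holds for $\mathbb R^P$, for any set containing an open cone, and for any open set when $P=1$. Condition C2 is the hypothesis of Roberts and Rosenthal (2007) that MT invoke.

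We first check that each kernel is well defined and preserves the target.

**Theorem 1 (Stationarity).** *Under Assumptions 1–4, Algorithm 1 terminates almost surely, and $\mu H_\gamma=\mu$ for every $\gamma\in\mathcal Y$.*

The next proposition contains everything else that we need to know about the sampler. Define
$$V(x)=1+\log\frac{\sup f}{f(x)}\ \ge1,\qquad \Delta=V(X')-V(x),$$
and let $\Delta^+$ and $\Delta^-$ be the positive and negative parts of $\Delta$.

**Proposition 1 (One-Step Bounds).** *Under Assumptions 1–5 and Condition C1, $V$ is bounded on bounded subsets of $\mathcal X$ and $\mu(V)<\infty$. Moreover:*

1. *$\Delta\le\xi$, where $\xi\ge0$ has finite moments of all orders and a law that does not depend on $(x,\gamma)$.*
2. *If $\mathcal X$ is unbounded, then $\mathbb E\Delta^-\to\infty$ as $|x|\to\infty$, uniformly in $\gamma$.*
3. *For each bounded $K\subseteq\mathcal X$, there are $\delta>0$ and a probability measure $\nu$ such that $H_\gamma(x,\cdot)\ge\delta\nu$ for all $x\in K$ and $\gamma\in\mathcal Y$.*

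The expected rise is bounded and the expected fall diverges, so there are no constants to compare. This is why the value of $\alpha$ plays no role.

**Proposition 2 (Stability and Mixing).** *Under the same hypotheses, $\sup_n\mathbb EV(X_n)<\infty$ for every update rule. There is also a constant $C$ such that $\|H_\gamma^t(x,\cdot)-\mu\|\le CV(x)/t$ for all $x\in\mathcal X$, $\gamma\in\mathcal Y$ and $t\ge1$.*

Applying Proposition 2 block by block gives the main result.

**Theorem 2 (Ergodicity).** *Suppose that Assumptions 1–5 and Condition C1 hold. For every initial state and every update rule, there is a constant $C$ such that*
$$\|\operatorname{Law}(X_{N_j+t})-\mu\|\le C/t\qquad(j\ge1,\ 1\le t\le n_j).\tag{1}$$
*If Condition C2 also holds, then $\|\operatorname{Law}(X_n)-\mu\|\to0$.*

## 4 Illustrative Examples

This section examines Conditions C1 and C2 and is not used in the proof of Theorem 2. Its claims are proved in Section S2.

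### 4.1 Running Averages

Condition C2 concerns kernels, but it is enough to check the parameters.

**Proposition 3 (Vanishing Increments).** *In Theorem 2, Condition C2 can be replaced by $|\Gamma_j-\Gamma_{j-1}|\to0$ in probability. This holds if $\Gamma_j$ is the Euclidean projection onto $\mathcal Y$ of $(\tilde a_{N_j},\tilde\Sigma_{N_j})$, where*
$$\tilde a_i=(1-i^{-d})\tilde a_{i-1}+i^{-d}X_i,\qquad \tilde\Sigma_i=(1-i^{-d})\tilde\Sigma_{i-1}+i^{-d}(X_i-\tilde a_i)(X_i-\tilde a_i)^\top,$$
*and $d>\beta/(1+\beta)$.*

MT use these recursions in their case studies, with $\beta=1/2$ and $d\ge2/3$. The projection enforces Assumption 1.

### 4.2 Two Counterexamples

Both examples satisfy all five assumptions exactly as MT state them.

**Example 1 (Large Updates).** For the uniform target on $(-1,1)$ and the Gaussian family, there is an update rule under which $\operatorname{Law}(X_n)$ does not converge to $\mu$. Here Condition C1 holds.

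**Example 2 (A Thin State Space).** There are a target on an unbounded open subset of $\mathbb R^{20}$, a Pearson type VII family, an initial state and an update rule for which $|X_{N_j}|\to\infty$ with probability at least $1/2$. Here Condition C2 holds.

## 5 Discussion

The simplification comes from Proposition 1, and in particular from the state-free bound on the rise of $-\log f$. The surrounding techniques are established. The symmetry argument for Theorem 1 is that of Neal (2003) and Murray et al. (2010); Hasenpflug et al. (2025) treat it rigorously and give the termination argument. Bounding the kernel below by its first proposal, and pairing a limited rise with a chance of a large fall, come from Natarovskii et al. (2021). MT also use the slice threshold to limit outward moves. Drift functions built from the target density appear in Roberts and Tweedie (1996) and, for slice samplers, in Roberts and Rosenthal (1999).

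In Proposition 2, the time-compensated last-exit decomposition is from Pemantle and Rosenthal (1999). They need to bound or truncate the downward increments and ask whether a large drift can substitute for this; inequality (6) below handles the case we need. The coupling uses the weighted distance of Hairer and Mattingly (2011). The comparison with a frozen kernel in Theorem 2 follows Roberts and Rosenthal (2007). Atchadé and Fort (2010) and Chimisov et al. (2018) give general ergodicity theorems under polynomial drift.

Our proof does not need geometric drift, but it recovers it when $\mathcal X=\mathbb R^P$. In that case, for large $|x|$, the first proposal satisfies (3) below with probability at least some $c>0$. Hence $\mathbb Ee^{\zeta\Delta}\le\mathbb Ee^{\zeta\xi}-c(1-e^{-\zeta q(x)/2})\le1-c/2$ for small $\zeta>0$ and large $|x|$. Thus $f^{-\zeta}$ satisfies a geometric drift condition uniformly in $\gamma$.

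Example 2 shows that some restriction on the state space is necessary. We do not claim that Condition C1 is the weakest possible, and we have not determined whether running-average updates need it.

## References

Y. Atchadé and G. Fort. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli*, 16, 2010.

C. Chimisov, K. Łatuszyński, and G. O. Roberts. Air Markov chain Monte Carlo. arXiv:1801.09309, 2018.

M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

M. Hasenpflug, V. Telezhnikov, and D. Rudolf. Reversibility of elliptical slice sampling revisited. *Bernoulli*, 31, 2025.

K. Łatuszyński, G. O. Roberts, and J. S. Rosenthal. Adaptive Gibbs samplers and related MCMC methods. *Annals of Applied Probability*, 23, 2013.

N. Marco and S. T. Tokdar. Adaptive generalized elliptical slice sampling. arXiv:2605.21659, 2026.

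I. Murray, R. P. Adams, and D. J. C. MacKay. Elliptical slice sampling. In *AISTATS*, 2010.

V. Natarovskii, D. Rudolf, and B. Sprungk. Geometric convergence of elliptical slice sampling. In *ICML*, 2021.

R. M. Neal. Slice sampling. *Annals of Statistics*, 31, 2003.

R. Nishihara, I. Murray, and R. P. Adams. Parallel MCMC with generalized elliptical slice sampling. *Journal of Machine Learning Research*, 15, 2014.

R. Pemantle and J. S. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Processes and their Applications*, 82, 1999.

G. O. Roberts and J. S. Rosenthal. Convergence of slice sampler Markov chains. *Journal of the Royal Statistical Society B*, 61, 1999.

G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability*, 44, 2007.

G. O. Roberts and R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika*, 83, 1996.

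---

# Supplementary Materials

## S1 Proof of Theorems and Propositions

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $x$, $\gamma$ or time.

### S1.1 Theorem 1

Run step 2 of Algorithm 1 on an open set $S$, with any $\phi\in S$ in place of $0$. Every $I_i$ contains the component of $S$ around $\phi$. Each trial therefore succeeds with probability bounded below, and the loop terminates. Its output has density
$$k_S(\phi,\psi)=\sum_{n\ge0}\int_{(\mathbb T\setminus S)^n}\prod_{i=0}^n\frac{\mathbf 1\{\theta_{i+1}\in I_i\}}{|I_i|}\,d\theta_1\cdots d\theta_n,\qquad\theta_{n+1}:=\psi\in S.$$
If $\psi\in I_n$, then starting from $\psi$ produces the same arcs $I_0\supseteq\dots\supseteq I_n$. Hence $k_S$ is symmetric. Set $k_S=0$ off $S\times S$.

For $w=(x,z)$, let $O_\theta w=(p(\theta),p(\theta+\pi/2))$. These maps form a group of rotations about $(a,a)$, and
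$$q_\gamma(p(\theta))+q_\gamma(p(\theta+\pi/2))=q_\gamma(x)+q_\gamma(z).\tag{2}$$
They therefore preserve the measure $\mathcal E(dw)=\tilde g(q_\gamma(x)+q_\gamma(z))\,dw$.

Fix the threshold $UL_\gamma(x)=u>0$ and let $G=\{w:L_\gamma(x)>u\}$. By Assumption 3, the slice $S(w)=\{\theta:O_\theta w\in G\}$ is open, so Algorithm 1 terminates. If $x\sim\mu$, the conditional law of $w$ given $u$ is proportional to $\mathbf 1_G\,\mathcal E$. Since $S(O_{-\theta}w)=S(w)+\theta$, substituting $O_{-\theta}w$ for $w$ gives, for measurable $F\ge0$,
$$\iint F(O_\theta w)\,k_{S(w)}(0,\theta)\,d\theta\,\mathcal E(dw)=\iint F(w)\,k_{S(w)}(-\theta,0)\,d\theta\,\mathcal E(dw)=\int_GF\,d\mathcal E.$$
The last equality uses the symmetry of $k_S$. The update thus preserves the conditional law of $w$, and hence preserves $\mu$. ∎

### S1.2 Proposition 1

**Tails.** Suppose that $\mathcal X$ is unbounded. Apply Assumption 5(b) on $n$ equal subintervals of $[R_1,R_2]$ and let $n\to\infty$. This gives $\ell_\gamma(R_2)\le e^{-(R_2-R_1)}\ell_\gamma(R_1)$.

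By Assumption 1, there is $\varepsilon\in(0,1)$ such that, for large $|x|$ and all $\gamma$, every $y\in B_{\varepsilon|x|}$ has $q(y)<\alpha q(x)/2$ and $q_\gamma(y)\le q_\gamma(x)$. If also $x,y\in\mathcal X$, Assumption 5(a) gives $L_\gamma(y)\ge\ell_\gamma(q(x)/2)\ge e^{q(x)/2}L_\gamma(x)$. Since $g$ is decreasing,
$$\frac{f(y)}{f(x)}\ge\frac{L_\gamma(y)}{L_\gamma(x)}\ge e^{q(x)/2}\qquad(y\in\mathcal X\cap B_{\varepsilon|x|},\ |x|\text{ large}).\tag{3}$$
Fixing $y$ and using Assumption 2 shows that $f\le Ce^{-q/2}$. So $V$ is finite and bounded on bounded sets, and $\mu(V)<\infty$ because $fV\le C\sqrt f$. For bounded $\mathcal X$, these facts follow directly from Assumption 2.

**Part 1.** The accepted point has $L_\gamma(X')>UL_\gamma(x)$, and (2) gives $q_\gamma(X')\le q_\gamma(x)+s^2|T|^2$. Therefore
$$\Delta\le\xi:=\log\frac1U+\log\frac{g(q_\gamma(x))}{g(q_\gamma(x)+s^2|T|^2)}=\log\frac1U+\begin{cases}|T|^2/2&\text{(Gaussian)},\\ M\log(1+|T|^2)&\text{(Pearson)}.\end{cases}$$
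The right side involves neither $x$ nor $\gamma$, and it has exponential tails.

**Parts 2 and 3.** For a fixed angle $\theta$, the point $p(\theta)$ has density
$$\varphi_\theta(y)=\frac{1}{\sqrt{\det\Sigma}\,|s\sin\theta|^P}\;h\!\left(\frac{\Sigma^{-1/2}[y-a-(x-a)\cos\theta]}{s\sin\theta}\right).\tag{4}$$
Put $r=2+|x|$, and fix $\rho\ge1$ with $\mathcal X\cap B_\rho\ne\emptyset$. In the Gaussian case, the argument of $h$ is bounded when $|\cos\theta|\le1/r$ and $y\in B_\rho$. In the Pearson case, $cr\le s\le Cr$, so the argument is bounded when $|\cos\theta|\le1/2$ and $y\in B_{\rho r}$. Integrating over these angles, the first proposal $Y=p(\theta_1)$ has density at least
$$c/r\ \text{ on }B_\rho\quad\text{(Gaussian)},\qquad c/r^P\ \text{ on }B_{\rho r}\quad\text{(Pearson)}.\tag{5}$$

This proposal is accepted with probability $\min\{1,L_\gamma(Y)/L_\gamma(x)\}$. For $x\in K$ and $Y\in\mathcal X\cap B_\rho$, that probability is bounded below. This proves part 3, with $\nu$ uniform on $\mathcal X\cap B_\rho$.

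For large $|x|$, (3) shows that any $Y\in\mathcal X\cap B_{\varepsilon|x|}$ is accepted and lowers $V$ by at least $q(x)/2$. By (5),
$$\mathbb E\Delta^-\ge\frac{q(x)}2\,\mathbb P(Y\in\mathcal X\cap B_{\varepsilon|x|})\ge\begin{cases}c|x|&\text{(Gaussian)},\\ c|x|^{2-P}\lambda(\mathcal X\cap B_{\varepsilon|x|})&\text{(Pearson)}.\end{cases}$$
Both bounds tend to infinity, the second by Condition C1. ∎

### S1.3 Proposition 2

Let $b=\mathbb E(1+\xi)^3$. By Proposition 1, there is a bounded set $K\subseteq\mathcal X$ containing $X_1$ such that $\mathbb E\Delta^-\ge7b$ for all $x\notin K$ and all $\gamma$. If $\mathcal X$ is bounded, take $K=\mathcal X$.

**Stability.** Let $x\notin K$ and $v\ge V(x)$, and put $u=v+1+\Delta^+$. Since $\Delta^-\le v\le u$ and $v\ge1$,
$$(v+1+\Delta)^3\le u^2(u-\Delta^-)\le v^3+7v^2(1+\xi)^3-v^2\Delta^-.$$
Taking expectations,
$$\mathbb E(v+1+\Delta)^3\le v^3.\tag{6}$$

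For $k,t\ge1$, let $\Omega_{k,t}$ be the event that $X_k\in K$ and $X_{k+1},\dots,X_{k+t-1}\notin K$. Apply (6) conditionally on the past, with $v=V(X_{k+t})+t$. It shows that $\mathbb E[(V(X_{k+t})+t)^3;\Omega_{k,t}]$ is nonincreasing in $t$. At $t=1$ this quantity is at most $C=\mathbb E(\sup_KV+1+\xi)^3$. Hence $\mathbb E[V(X_{k+t});\Omega_{k,t}]\le C/t^2$. Decomposing according to the last visit to $K$ before time $n\ge2$,
$$\mathbb EV(X_n)=\sum_{t=1}^{n-1}\mathbb E[V(X_n);\Omega_{n-t,t}]\le C\sum_{t\ge1}t^{-2}.$$

**Mixing.** Fix $\gamma$, and run two $H_\gamma$-chains from $Y_0=x$ and $Y_0'\sim\mu$. Whenever both are in $K$, part 3 of Proposition 1 lets us send them to a common draw from $\nu$ with probability $\delta$. Let $\tau$ be the first time this happens, and keep the chains together afterwards. Set
$$W_t=\big(V(Y_t)+V(Y'_t)+2b/\delta\big)\mathbf 1\{t<\tau\}.$$
In each step before $\tau$, the upward increments of $V$ add at most $2\mathbb E\xi\le2b-2$ to $W_t$ in conditional expectation. If either chain is outside $K$, its downward increment removes at least $7b$ in expectation. If both are inside, coupling removes at least $\delta\cdot2b/\delta=2b$.

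Thus $\mathbb EW_{t+1}\le\mathbb EW_t-\mathbb P(\tau>t)$, and summing gives $\mathbb E\tau\le V(x)+\mu(V)+2b/\delta$. Since $Y'_t\sim\mu$ by Theorem 1,
$$\|H^t_\gamma(x,\cdot)-\mu\|\le\mathbb P(\tau>t)\le CV(x)/t.\qquad∎$$

### S1.4 Theorem 2

For $1\le t\le n_j$, the law of $X_{N_j+t}$ is $\mathbb EH^t_{\Gamma_j}(X_{N_j},\cdot)$. By Proposition 2, its distance from $\mu$ is at most $C\,\mathbb EV(X_{N_j})/t\le C/t$. This proves (1).

For $j\ge2$, replacing $\Gamma_j$ by $\Gamma_{j-1}$ in these $t$ steps changes the law by at most $t\,\mathbb Ed_j$. The resulting law is $\mathbb EH^{n_{j-1}+t}_{\Gamma_{j-1}}(X_{N_{j-1}},\cdot)$, which is within $C/n_{j-1}$ of $\mu$, again by Proposition 2. Hence
$$\|\operatorname{Law}(X_{N_j+t})-\mu\|\le C/n_{j-1}+t\,\mathbb Ed_j.\tag{7}$$
We have $n_j\to\infty$, and Condition C2 gives $\mathbb Ed_j\to0$ because $d_j\le1$. Using (7) for $t\le t_*$ and (1) for $t>t_*$ gives $\limsup_n\|\operatorname{Law}(X_n)-\mu\|\le C/t_*$ for every $t_*$. ∎

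## S2 Details of the Illustrative Examples

Here we generate the angles of Algorithm 1 in advance, as if every trial were rejected. This *unstopped sequence* is independent of $(T,U)$, and its law does not depend on $(x,\gamma)$.

### S2.1 Proposition 3

We first show that $\gamma\mapsto H_\gamma(x,\cdot)$ is continuous in total variation for each $x$. Condition on the unstopped sequence. If $p(\theta_n)=y$, then $p(\theta_i)=y_i:=y\sin\theta_i/\sin\theta_n+b_{i,n}(\gamma)$, with $b_{i,n}$ continuous. Put $r_i=\min\{1,L_\gamma(y_i)/L_\gamma(x)\}$ and $r_0=0$. The accepted index and the accepted point have joint density
$$\varphi_{\theta_n}(y)\,\big(r_n-\max_{0\le i<n}r_i\big)^+.$$
Translation of $f$ is continuous in $L^1$. So every convergent sequence of parameters has a subsequence along which this density converges to its value at the limit, for all $n$ and almost all $y$. Scheffé's lemma, followed by dominated convergence over the angles, proves the continuity. Induction and dominated convergence extend it to $H^t_\gamma(x,\cdot)$.

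Fix $t$, and let $\omega_\eta(x)=\sup_{|\gamma-\gamma'|<\eta}\|H^t_\gamma(x,\cdot)-H^t_{\gamma'}(x,\cdot)\|$. Since $\mathcal Y$ is compact, $\omega_\eta\downarrow0$ pointwise as $\eta\downarrow0$. By (1), the term $t\,\mathbb Ed_j$ in (7) can be replaced by
$$\mathbb P(|\Gamma_j-\Gamma_{j-1}|\ge\eta)+\mu(\omega_\eta)+C/n_{j-1}.$$
Letting $j\to\infty$ and then $\eta\to0$ proves the first claim.

For the running averages, $\sup_n\mathbb E|X_n|^2<\infty$ by Proposition 2, since $|x|^2\le CV(x)$. By convexity, $\mathbb E|\tilde a_i|^2$ and $\mathbb E|\tilde\Sigma_i|$ are bounded. Step $i$ therefore changes $(\tilde a,\tilde\Sigma)$ by at most $Ci^{-d}$ in mean. Projection onto the convex set $\mathcal Y$ does not increase distances, so
$$\mathbb E|\Gamma_{j+1}-\Gamma_j|\le Cn_jN_j^{-d}\le Cj^{\beta-d(1+\beta)}\to0.\qquad∎$$

### S2.2 Example 1

Let $\gamma_-=(0,1)$ and $\eta=\int_{-1}^0H_{\gamma_-}(x,(0,1))\,\mu(dx)$. Then $\eta>0$ by (5). Let $\gamma_+=(1,\eta^2)$, and choose $\mathcal Y$ to contain both parameters. The rule sets $\Gamma_j=\gamma_+$ if $X_{N_j}>0$, and $\Gamma_j=\gamma_-$ otherwise.

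Under $\gamma_+$, every proposal satisfies $p(\theta)=1+(x-1)\cos\theta+\eta T\sin\theta\ge x-\eta|T|$. By (1), $\operatorname{Law}(X_{N_j})\to\mu$ in total variation. Therefore
$$\lim_j\mathbb P(X_{N_j+1}>0)\ge\eta+\frac12\int_0^1\mathbb P(\eta|T|<x)\,dx\ge\frac12+\frac\eta2>\mu((0,1)).\qquad∎$$

### S2.3 Example 2

The construction borrows the idea of driving a chain up a staircase from the adaptive Gibbs example of Łatuszyński et al. (2013). Take $P=M=20$, $m=1$, $\beta=1/2$, $a_0=0$, $A=I$, $R_\mu=k_{\min}=1$ and $k_{\max}=\Lambda^2$, where $\Lambda\ge1$ is chosen below. The constants $c$ and $C$ do not depend on $\Lambda$, whereas $C_\Lambda$ and the meaning of "large $k$" may.

**The target.** Let $\chi(x)=(1-e^{|x|}|x_\perp|)^+$, where $x_\perp$ is the component of $x$ orthogonal to $e_3$. Let $Q_0=\{\chi>0\}$, a neighborhood of the third axis with finite volume. For $k\ge k_0$, let $Q_k$ be the open ball with radius $k^{-3/4}$ and center
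$$v_k=\sqrt{\lceil k/2\rceil}\,e_1+\sqrt{\lfloor k/2\rfloor}\,e_2.$$
Take $k_0$ large enough that these *cells* are disjoint, and let $\mathcal X$ be their union, including $Q_0$. On $\mathcal X$, let $f\propto(1+w_0\chi)e^{-2|x|^2}$ for a large constant $w_0$.

Assumptions 1–4 are immediate. For Assumption 5, extend the formula
$$L_\gamma(x)\propto(1+w_0\chi(x))\,e^{-2|x|^2}(1+q_\gamma(x))^{20}$$
to $\mathbb R^{20}$. Uniformly in $\gamma$, the last factor varies by a bounded ratio on spheres about $0$. For large $w_0$, the maximum on each sphere is therefore attained in $Q_0$. Outside a fixed ball, $e^{|x|^2}L_\gamma(x)$ decreases along rays, which gives (b).

Since $\log L_\gamma(x)=-2|x|^2+O(\log(2+|x|))$, property (a) holds for any $\alpha<1$ once $R$ is large. The additional inequality that MT impose on $\alpha$ holds for $\alpha$ near $1$, because its left side tends to $0$ while its right side is positive and increasing.

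**Transitions between cells.** Let $u_k=e_1$ for even $k$ and $u_k=e_2$ for odd $k$. Then $v_{k+1}-v_k$ points along $u_k$ and has length asymptotic to $(2k)^{-1/2}$. Put $\gamma_k=(0,\,I+(\Lambda^2-1)u_ku_k^\top)$. We claim that, for large $k$ and $x\in Q_k$,
$$H_{\gamma_k}(x,Q_l)\le C\Lambda^{-1}k^{-5}(k-l)^{-5}\qquad(l<k),\tag{8}$$
$$H_\gamma(x,Q_k^c)\le C_\Lambda k^{-5}\qquad(\gamma\in\{\gamma_k,\gamma_{k+1}\}),\tag{9}$$
$$H_{\gamma_k}(x,Q_k^c)\ge ck^{-5}.\tag{10}$$

*Upper bounds.* Generate the unstopped sequence from independent uniform points of $\mathbb T$, discarding those outside the current arc. A point $\theta\in(-\pi,\pi)$ is kept only if one of the two arcs joining it to $0$ contains no earlier point. The kept angles thus have intensity at most
$$\frac1{2\pi}\sum_{n\ge0}\left[\Big(1-\frac{|\theta|}{2\pi}\Big)^n+\Big(\frac{|\theta|}{2\pi}\Big)^n\right]\le\frac2{|\sin\theta|}.$$
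Fix a coordinate $i$, and put $D=\big||y_i|-|x_i|\big|/\sqrt{\Sigma_{ii}}$ and $\sigma=s|\sin\theta|$. We have $|x_i|\le s\sqrt{\Sigma_{ii}}$ and $1-|\cos\theta|\le|\sin\theta|$. So the argument of $h$ in (4) has norm at least $D/\sigma-1$, and the density of $H_\gamma(x,\cdot)$ at $y$ is at most
$$\int_{\mathbb T}\frac{2\varphi_\theta(y)}{|\sin\theta|}\,d\theta\le\frac C\Lambda\int_0^\infty\sigma^{-21}\min\{1,\sigma/D\}^{60}\,d\sigma\le\frac{C}{\Lambda D^{20}}.$$

For $y\in Q_l$ with $l<k$, the coordinate along $u_{k+1}$ satisfies $\big||y_i|-|x_i|\big|\ge(k-l)/(4\sqrt k)$. Also $\lambda(Q_l)\le C(l+1)^{-15}$ and $k\le(l+1)(k-l)$. These facts give (8), and the same bound with constant $C_\Lambda$ under $\gamma_{k+1}$. For $l>k$, exchanging $k$ and $l$ in the coordinate bound gives $H_\gamma(x,Q_l)\le C_\Lambda l^{-5}(l-k)^{-20}$. Summing over $l\ne k$ proves (9).

*Lower bound.* Let $\vartheta=1/(\Lambda k)$. The first unstopped angle $\theta$ in $(-2\vartheta,2\vartheta)$ is uniform there, so it exceeds $\vartheta$ with probability $1/4$. In that case $\sigma$ is comparable to $\Lambda^{-1}k^{-1/2}$. For $y\in Q_{k+1}$, we have $y-x\cos\theta=v_{k+1}-v_k+O(k^{-3/4})$, so the argument of $h$ in (4) is bounded by $C$. Thus $p(\theta)\in Q_{k+1}$ with probability at least $c\Lambda^{-1}\sigma^{-20}k^{-15}\ge ck^{-5}$.

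On this event, $Z=(p(\theta)-x\cos\theta)/\sin\theta$ has length at least $c\sqrt k$ and makes an angle $\pi/4+o(1)$ with $x$. Every earlier angle $\theta'$ has $2\vartheta\le|\theta'|\le\pi$, so
$$|p(\theta')-x|\ge c\sqrt k\,|\theta'|>2k^{-3/4}.$$
Hence no earlier proposal lies in $Q_k$. Finally, $L_{\gamma_k}(p(\theta))/L_{\gamma_k}(x)=e^{-2}+o(1)$. If also $U<e^{-3}$, the chain leaves $Q_k$ at or before the angle $\theta$. This proves (10).

We have $\frac{k+1}{l+1}-1\le(k-l)^2/k$ for $l<k$, and $\frac{k+1}{l+1}-1\le-1/(k+2)$ for $l>k$. By (8) and (10), we can now fix $\Lambda$ so large that, for large $k$, the index $l$ of the next cell under $\gamma_k$ satisfies
$$\mathbb E\left[\frac{k+1}{l+1}\,\middle|\,l\ne k\right]\le1-\frac1{2k}.\tag{11}$$

**The update rule.** Let $t_j=t_0+N_j$ with $t_0$ large, so that $n_j\le Ct_j^{1/3}$. When $X_{N_j}\in Q_k$, set $\Gamma_j=\gamma_k$. Stop updating permanently the first time that $k+1\le t_j^{1/7}$. A change of parameter requires a change of cell, so (9) gives
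$$\mathbb P(\Gamma_{j+1}\ne\Gamma_j)\le C_\Lambda n_jt_j^{-5/7}\to0.$$
Condition C2 therefore holds.

**Escape.** Let $\kappa_1$ be the index of the initial cell. Let $\kappa_{j+1}$ be the index of the first new cell entered in block $j$, or $\kappa_j$ if there is none. Put $F_j=t_j^{1/7}/(\kappa_j+1)$. Let $J$ be the first $j$ such that $F_j\ge1$ or block $j-1$ contains at least two changes of cell.

For $j<J$, we have $X_{N_j}\in Q_{\kappa_j}$, $\Gamma_j=\gamma_{\kappa_j}$ and $n_j\kappa_j^{-5}\le1$. By (10), block $j$ then contains a change of cell with probability at least $cn_j\kappa_j^{-5}$. By (11), on $\{j<J\}$,
$$\mathbb E[F_{j+1}\mid X_1,\dots,X_{N_j}]\le F_j\,(1+n_j/t_j)(1-cn_j\kappa_j^{-6})\le F_j+Cn_jt_j^{-43/42}.$$
For the last inequality, the two factors in parentheses have product at most $1$ if $\kappa_j^6\le ct_j$, and otherwise $F_j\le Ct_j^{-1/42}$.

By (9), the probability that $j<J$, that $F_{j+1}<1$, and that block $j$ contains a second change of cell is at most $(C_\Lambda n_jt_j^{-5/7})^2\le C_\Lambda n_jt_j^{-43/42}$. Optional stopping and a union bound now give
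$$\mathbb P(J<\infty)\le F_1+C_\Lambda\sum_jn_jt_j^{-43/42}\le F_1+C_\Lambda t_0^{-1/42}.$$
Choosing first $t_0$ and then $\kappa_1$ large makes this at most $1/2$. On $\{J=\infty\}$ we have $\kappa_j+1>t_j^{1/7}$ for all $j$, so $|X_{N_j}|\to\infty$. ∎
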